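# SHARP LIMITS ON THE RATES OF LEAST SQUARES CROSS-VALIDATION BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

Van Es (1992) showed that the relative error of the least squares cross-validation bandwidth improves from order $n^{-1/10}$ for smooth densities to $n^{-1/8}$ for kinks and $n^{-1/4}$ for jumps. We determine how far this can go. Let the density be square integrable and the kernel symmetric, unimodal, smooth and rapidly decreasing. The errors relative to the minimizers of the integrated squared error (ISE) and its mean (MISE) are then asymptotically normal outside a set of sample sizes with at most $N^{9/10+o(1)}$ elements below $N$, and the exponent $9/10$ cannot be lowered. These errors are never $O_p(n^{-1/2})$, although every exponent strictly between $1/10$ and $1/2$ occurs. For piecewise monotone densities, even with poles, the error relative to the ISE minimizer is never $o_p(n^{-1/4})$. For the Epanechnikov kernel the root $n$ barrier fails. Along a subsequence both errors can be arbitrarily close to order $n^{-9/10}$, and this order is best possible for the MISE minimizer.

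*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Kernel density estimation, bandwidth selection, cross-validation, lower bounds.

## 1. Introduction and results

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the real line. Write $G_h(x)=h^{-1}G(x/h)$ for any function $G$, and let $f_{nh}(x)=n^{-1}\sum_iK_h(x-X_i)$ be the kernel estimator. The bandwidth $H_n$ of Rudemo (1982) and Bowman (1984) minimizes

$$\mathrm{LS}_n(h)=\int f_{nh}^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

Let $H_n^*$ minimize $\mathrm{ISE}_n(h)=\int(f_{nh}-f)^2$, and let $h_n^*$ minimize $\mathrm{MISE}_n(h)=E\,\mathrm{ISE}_n(h)$. All minima are taken over $(0,\infty)$, with any measurable rule for ties. We study the relative errors

$$R_n=H_n/H_n^*-1,\qquad \tilde R_n=H_n/h_n^*-1 .$$

Stone (1984) proved first order optimality of $H_n$ for bounded densities, and Chacón, Montanero, Nogales and Pérez (2007) studied the existence and limit of $h_n^*$ under mild conditions. Known limit laws require much more. Hall and Marron (1987) obtained normal limits at the rate $n^{-1/10}$ for smooth densities. Van Es (1992) obtained them at the rates $n^{-1/8}$ and $n^{-1/4}$ when there are finitely many kinks or jumps. Both papers start from an expansion of $\mathrm{MISE}_n$ in powers of $h$. Maillard (2021) allows varying smoothness for hold-out selection of series estimators, assuming monotone squared Fourier coefficients.

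That a rougher density gives a better bandwidth is one of the cross-validation paradoxes discussed by Savchuk, Hart and Sheather (2010). To find where it ends, we must dispense with expansions of the bias.

**Condition F.** The density $f$ is square integrable.

**Condition K.** The kernel $K$ is a symmetric, unimodal, infinitely differentiable probability density. It and all its derivatives decrease faster than any power.

The normal kernel qualifies. Compared with van Es we require unimodality and more smoothness, but not compact support. Following him, put

$$\alpha_0=\int K^2,\qquad L(x)=K(x)+xK'(x),\qquad M=L-K*L,$$

and $b^G(x,h)=G_h*f(x)$ when $\int G=0$.

**Definition 1.1.** With $h=h_n^*$, let

$$\kappa_n=nh^3\,\mathrm{MISE}_n''(h),\qquad \tau_n^2(G,a)=2h\int G^2\int f^2+a^2nh^2\operatorname{var}b^G(X_1,h),$$

$$s_n=2\tau_n(L,1)/\kappa_n,\qquad \tilde s_n=2\tau_n(M,2)/\kappa_n .$$

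Throughout, $c$ and $C$ are positive constants that may depend on $f$ and $K$. The first theorem shows how much of the limit theory survives under Condition F alone.

**Theorem 1.2.** *Assume Conditions F and K.*

(i) *For integers $1\le d\le n/2$, both $H_n$ and $H_n^*$ lie in $[h^*_{n+d},h^*_{n-d}]$ with probability at least $1-Cn^{9/5}d^{-2}$.*

(ii) *There is a set $\mathcal E$ of integers with $\#(\mathcal E\cap[1,N])\le N^{9/10+o(1)}$ such that, as $n\to\infty$ outside $\mathcal E$, we have $\kappa_n>0$, $s_n+\tilde s_n\to0$ and*

$$R_n/s_n\to_{\mathscr D}N(0,1),\qquad \tilde R_n/\tilde s_n\to_{\mathscr D}N(0,1).\tag{1.1}$$

(iii) *There is a bounded density, with a derivative that is Hölder continuous of every order below 1, for which the following holds. If $\tilde R_n\to0$ in probability outside a set $\mathcal E'$, then for every $\varepsilon>0$ we have $\#(\mathcal E'\cap[1,N])>N^{9/10-\varepsilon}$ for infinitely many $N$.*

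Our main theorem gives the possible rates. Call $f$ *piecewise monotone* if it is monotone on each of the open intervals left after removing finitely many points. It may be unbounded near those points.

**Theorem 1.3.** *Assume Conditions F and K, and let $n\to\infty$ outside $\mathcal E$.*

(i) *We have $\min(s_n,\tilde s_n)\ge c\{n\,\mathrm{MISE}_n(h_n^*)\}^{-1/2}$, which is of larger order than $n^{-1/2}$. Moreover $n^{1/2}|\tilde R_n|\to\infty$ in probability, even if $\mathcal E$ is not excluded.*

(ii) *If $f$ is piecewise monotone, then $s_n\ge cn^{-1/4}$. If $f$ has bounded variation, then $\min(s_n,\tilde s_n)\ge cn^{-1/4}$.*

(iii) *If $f$ has a square integrable weak second derivative, then $\mathcal E$ can be taken empty and $s_n\asymp\tilde s_n\asymp n^{-1/10}$. For every other $f$, we have $s_n+\tilde s_n=o(n^{-1/10})$ along a set of sample sizes of natural density one.*

(iv) *For each $\rho\in(1/10,1/2)$ there is a bounded continuous density for which $\mathcal E$ can be taken empty and $s_n\asymp\tilde s_n\asymp n^{-\rho}$.*

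**Corollary 1.4.** *Under Conditions F and K, neither $R_n$ nor $\tilde R_n$ is $O_p(n^{-1/2})$. If $f$ is also piecewise monotone, then $R_n$ is not $o_p(n^{-1/4})$.*

Thus, for most sample sizes, the classical rate is the slowest, and it belongs to the classical smoothness class alone. The rate that van Es found for jumps is the fastest that $R_n$ can have for a piecewise monotone density. Faster rates require infinitely many oscillations, and they stop short of $n^{-1/2}$.

This last barrier depends on the smoothness of the kernel.

**Theorem 1.5.** *Let $K(x)=\frac34(1-x^2)_+$ be the Epanechnikov kernel.*

(i) *Under Condition F, if $\rho_n=o(n^{-9/10})$, then $\limsup P(|\tilde R_n|<\rho_n)\le1/2$.*

(ii) *For every sequence $a_n\to\infty$ there are a bounded continuous density and a subsequence along which both $R_n$ and $\tilde R_n$ are $O_p(a_nn^{-9/10})$.*

**Remark 1.6.** Consider the gamma density with shape $a$. For $1\le a<5/2$ the proof of Theorem 1.3(iv) gives $s_n\asymp n^{-1/(4a)}$, which includes a jump at $a=1$ and a kink at $a=2$. For $1/2<a<1$ there is a pole, and $h_n^*\asymp n^{-1/(2a)}$ continues to shrink. However, the second term of $\tau_n^2$ now dominates and $s_n\asymp n^{-1/4}$. This is verified after the proof of Theorem 1.3.

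**Remark 1.7.** Our lower bounds concern cross-validation at each fixed density. Those of Hall and Marron (1991) and Fan and Marron (1992) are minimax bounds over all selectors, so they do not conflict with Theorem 1.5(ii). In that example the density of $X_1-X_2$ has narrow dips. The corners of the kernel detect them, and all three bandwidths lock onto the same dip.

**Remark 1.8.** Theorem 1.2(iii) rests on jumps of $h_n^*$ between competing local minima of the MISE, a phenomenon seen in the exact calculations of Marron and Wand (1992).

## 2. Proofs

The final step towards (1.1) is the mean value argument of Hall and Marron (1987) and van Es (1992). The work lies in locating $H_n$ and controlling the curvature of the MISE without a bias expansion. For both purposes we compare different sample sizes, using the fact that the MISE is affine in $1/n$.

Statements are for large $n$. We write $h_n=h_n^*$, $v_n=1/(nh_n)$ and $m_n=\mathrm{MISE}_n$, often dropping the index from $h_n$ and $v_n$. A general bandwidth is denoted by $u$, and $\mathcal D=u\,d/du$. The symbol $\|\cdot\|$ is the $L^2$ norm of a function or random variable. Up to and including Lemma 2.1, $K$ may also be the Epanechnikov kernel.

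Let $\nu(dt)=(2\pi)^{-1}|\hat f(t)|^2dt$, and let $f^\circ(y)=\int e^{ity}\nu(dt)$ be the bounded continuous density of $X_1-X_2$. Put $\psi=(1-\hat K)^2$, so that $\psi(t)\asymp\min(t^4,1)$. Then $m_n=V/n+B$, where

$$V(u)=\frac{\alpha_0}{u}-\int\hat K(ut)^2\,d\nu,\qquad B(u)=\int\psi(ut)\,d\nu .$$

Each of $\mathrm{LS}_n$, $\mathrm{ISE}_n-\|f\|^2$ and $m_n-\|f\|^2$ tends almost surely to infinity as $u\to0$. Each is asymptotic to $(\alpha_0-2K(0))/u<0$ as $u\to\infty$. Hence the minimizers exist. Since $m_n(n^{-1/2})\to0$, we have $h_n\to0$ and $nh_n\to\infty$.

The integral in $V$ and its $\mathcal D$-derivative are bounded. Therefore

$$V(u)-V(h)=\alpha_0(u^{-1}-h^{-1})(1+O(h))\quad\text{uniformly in }u>0,\tag{2.1}$$

and the equation $\mathcal Dm_n(h_n)=0$ gives

$$\mathcal DB(h_n)\sim\alpha_0v_n.\tag{2.2}$$

Adding the inequalities $m_n(h_n)\le m_n(h_k)$ and $m_k(h_k)\le m_k(h_n)$, and using (2.1), shows that $h_n$ is eventually nonincreasing.

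For even $G$, write the Hoeffding decomposition of the centered average of $G_u(X_i-X_j)$ over $i\neq j$ as $W^G(u)+2S^G(u)$. Here $W^G$ is degenerate and $S^G(u)$ is the centered average of the $G_u*f(X_i)$. Put $Z=\mathrm{LS}_n-E\,\mathrm{LS}_n$ and $Z^*=\mathrm{ISE}_n-m_n$. With $\Phi=(1-n^{-1})K*K-2K$, we have

$$Z=W^\Phi+2S^\Phi,\qquad Z^*=Z+2W^K+2S^K .$$

Since $\mathcal DK_u=-L_u$, setting $M_n=M+n^{-1}K*L$ gives

$$\mathcal DZ=2(W^{M_n}+2S^{M_n}),\qquad \mathcal DZ-\mathcal DZ^*=2(W^L+S^L).\tag{2.3}$$

The first lemma replaces the bias expansion. It uses the fact that $h_n$ is a global minimizer.

**Lemma 2.1.** *There is $\gamma\in(1,5/4]$ such that, with $w(t)=\min(t^4,|t|^{-\gamma})$ and $A(u)=\int w(ut)\,d\nu$, we have $A(h_n)\le Cv_n$.*

**Proof.** Let $Y$ have density proportional to $y^{\gamma-1}e^{-y^2/2}$ on $(0,\infty)$, and put $\chi_\gamma(t)=E\{1-\psi(tY)\}$. With $\varphi(x)=e^{-t^2x^2/2}$,

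$$\chi_1(t)=\int(2K-K*K)\varphi\ge\int K\varphi\ge c\min(1,|t|^{-1}).$$

The first inequality holds because $K*\varphi$ is symmetric and unimodal, and so is largest at 0.

As $\gamma\downarrow1$, we have $\chi_\gamma\to\chi_1$ uniformly on $[0,1]$. Also $t^\gamma\chi_\gamma(t)\to t\chi_1(t)$ uniformly on $[1,\infty)$, by the substitution $s=ty$ and the bound $|1-\psi(s)|\le Cs^{-2}$. We can therefore fix $\gamma\in(1,5/4]$ with $\chi_\gamma(t)\ge c\min(1,|t|^{-\gamma})$.

For $0<a\le1$ consider

$$\Psi(t)=\psi(t)-E\psi(atY)=\chi_\gamma(at)-\{1-\psi(t)\}.$$

The second expression gives $\Psi\ge cw$ on $|t|\ge T$, for some $T$ independent of $a$. On $|t|\le T$ the first gives $\Psi(t)\ge(c-Ca^4)t^4$. So $\Psi\ge cw$ everywhere when $a$ is small. Finally $B(h)\le m_n(h)\le m_n(ahY)$, whence

$$cA(h)\le B(h)-EB(ahY)\le\frac{\alpha_0E(1/Y)}{anh}.$$

The expectation is finite because $\gamma>1$. □

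Note that

$$\min(r^4,r^{-\gamma})\le A(ru)/A(u)\le\max(r^4,r^{-\gamma}).\tag{2.4}$$

Lemma 2.1 therefore gives $h_n\le Cn^{-1/5}$, and $\theta_n=n^{-1/16}h_n^{3/16}$ satisfies

$$ch_n^{1/2}\le\theta_n\le Cn^{-1/10}.$$

If $\int t^4d\nu=\infty$, then $A(u)/u^4\to\infty$ as $u\to0$, so $\theta_n=o(n^{-1/10})$.

From now until the proof of Theorem 1.5 we assume Condition K. Then $|\mathcal D^jB|\le C_jA$ for $j\ge1$, and in particular $\kappa_n\le C$. Put $Q(u)=\sup_xP(x\le X_1\le x+u)$.

**Lemma 2.2.** *Let $G$ be an even Schwartz function with $\int G=0$. For all $u>0$,*

$$\|W^G(u)\|^2\le Cn^{-2}u^{-1},\qquad E\,b^G(X_1,u)^2\le Cu^{-1}Q(u)A(u)\le Cu^{-1/2}A(u)^{9/8}.$$

**Proof.** The first bound holds because $f^\circ$ is bounded.

Let $b=b^G(\cdot,u)$. Since $\hat G(t)=O(t^2)$ at 0, we have $\|b\|^2+u^2\|b'\|^2\le CA(u)$. On an interval of length $u$, $\sup b^2\le2u^{-1}\int(b^2+u^2b'^2)$. Summing over a partition into such intervals gives the second bound.

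For the last bound apply $\|g\|_\infty\le\|g\|^{3/4}\|g''\|^{1/4}$ to $g=K_u*f$. This gives $Q(u)\le Cu\|g\|_\infty\le Cu\{u^{-4}A(u)\}^{1/8}$. □

Consequently, for $j\ge1$,

$$\|\mathcal D^jZ(u)\|\le C_j\{n^{-1}u^{-1/2}+n^{-1/2}u^{-1/4}A(u)^{9/16}\}.\tag{2.5}$$

Let $h=h_k$ and $v=v_k$, where $n/2\le k\le2n$. On $[h/2,2h]$ the right-hand side is $O(v\theta_k)$. Integrating the next derivative, we obtain

$$\sup_{[h/2,2h]}|\mathcal D^jZ|=O_p(v\theta_k),\tag{2.6}$$

$$\|\mathcal DZ(he^s)-\mathcal DZ(h)\|\le Cv\theta_k|s|^{1/4},\qquad|s|\le\log2.\tag{2.7}$$

The same bounds hold for $Z^*$. If $f$ is bounded, then $Q(u)\le Cu$, and $\theta_k$ can be replaced by $h^{1/2}$.

**Lemma 2.3.** *With $h,v,k$ as above, put $\Delta(u)=m_k(u)-m_k(h)$. There is a random variable $\xi$ with $\|\xi\|\le Cn^{-1/10}$ such that*

$$|Z(u)-Z(h)|\le\xi\{\Delta(u)+v|h/u-1|\}\quad\text{for all }u>0.$$

*The same is true of $Z^*$.*

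**Proof.** For $h/2\le u\le2h$, the left-hand side is at most

$$|\log(u/h)|\Big\{|\mathcal DZ(h)|+\int_{-\log2}^{\log2}|\mathcal DZ(he^s)-\mathcal DZ(h)|\,\frac{ds}{|s|}\Big\}.$$

The expression in braces has norm $O(v\theta_k)$, by (2.5) and (2.7).

For $u<h/2$, it is at most $u^{-1}\int_0^h|\mathcal DZ(r)|\,dr$. By (2.4) and (2.5), $\|\mathcal DZ(r)\|\le Cv\theta_k(h/r)^{61/64}$ for $r\le h$. So the integral has norm $O(hv\theta_k)$, as required.

For $u\ge h$ introduce the nondecreasing function

$$\bar A(u)=v+\int_{|t|\le1/h}\min(u^4t^4,1)\,d\nu .$$

Lemma 2.1 gives $A(u)\le C\bar A(u)$. We have $\psi(ht)\le Cw(ht)$ on $|t|\le1/h$, and $|\psi(ut)-\psi(ht)|\le Cw(ht)$ on $|t|>1/h$. Hence

$$c\bar A(u)-Cv\le B(u)-B(h)\le\Delta(u)+\alpha_0v .$$

Thus $\bar A(u)\le C\{\Delta(u)+v|h/u-1|\}$ for $u>2h$. Finally,

$$|Z(u)-Z(h)|\le\bar A(u)\int_h^\infty\frac{|\mathcal DZ(r)|}{\bar A(r)}\frac{dr}{r}.$$

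Since $\bar A\ge v$, (2.5) bounds the norm of the first fraction by $C\theta_k(h/r)^{1/4}$. This proves the lemma. □

**Proof of Theorem 1.2(i).** Take $k=n\pm d$ and $h=h_k$. Then

$$\mathrm{LS}_n(u)-\mathrm{LS}_n(h)=\Delta(u)+(n^{-1}-k^{-1})\{V(u)-V(h)\}+Z(u)-Z(h).$$

If $(k-n)(h-u)>0$, the second term is at least $\alpha_0dv|h/u-1|/(2n)$, by (2.1). The whole expression is then positive as soon as $\xi<\min\{1,\alpha_0d/(2n)\}$. Chebyshev's inequality gives the result for $H_n$. The proof for $H_n^*$ is identical. □

The next lemma adapts the martingale argument of Hall (1984) to unbounded densities.

**Lemma 2.4.** *Let $h\to0$ and $nh\to\infty$, and fix $a$. Let $G$, which may depend on $n$, be even and uniformly bounded. Put $g(x,y)=G((x-y)/h)$ and suppose that*

$$\mu:=\sup_xE|g(x,X_1)|=o(h^{1/2}),\qquad Eg(X_1,X_2)^2\ge ch .$$

*Then $T=nh\{W^G(h)+aS^G(h)\}$ satisfies $T/\|T\|\to_{\mathscr D}N(0,1)$, and*

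$$\|T\|^2\sim2Eg(X_1,X_2)^2+a^2nh^2\operatorname{var}G_h*f(X_1).$$

**Proof.** Making $g$ degenerate changes its second moment by $O(\mu^2)=o(h)$. This gives the variance formula. Write $T/\|T\|=\sum_jY_j$, with martingale differences

$$Y_j=\phi(X_j)+\sum_{i<j}q(X_i,X_j),$$

where $\phi$ is centered, $q$ is degenerate and $nE\phi^2+\binom n2Eq^2=1$. Let $\mathbf q$ be the integral operator with kernel $q$ on $L^2(f\,dx)$. Since $\|T\|^2\ge ch$, the hypotheses and Schur's test give

$$\|\phi\|_\infty+n\|\mathbf q\|_{\rm op}\le C\mu h^{-1/2}\to0,\qquad n\|q\|_\infty^2\le C/(nh)\to0 .$$

Expanding fourth moments, we get $\sum EY_j^4\le C(\|\phi\|_\infty^2+n\|q\|_\infty^2)\to0$.

With $r(x,y)=Eq(x,X_1)q(y,X_1)$, the sum of the conditional variances is

$$nE\phi^2+2\sum_i(n-i)\mathbf q\phi(X_i)+\sum_{i,k}(n-\max(i,k))\,r(X_i,X_k).$$

Its mean is 1. Its variance is at most

$$C\{n^3E(\mathbf q\phi)^2+n^3Er(X_1,X_1)^2+n^4Er(X_1,X_2)^2\}\le C\{n^2\|\mathbf q\|_{\rm op}^2+n\|q\|_\infty^2\}\to0 .$$

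A martingale array whose conditional variances sum to $1+o_p(1)$, and whose fourth moments sum to $o(1)$, has a standard normal limit [Hall and Heyde (1980), Corollary 3.1]. □

The hypotheses hold for $G=L$, $M$ and $M_n$. Indeed $\mu\le CQ(h)$, where $Q(h)^2\le h\sup_x\int_x^{x+h}f^2=o(h)$, and $Eg^2\sim h\int G^2\int f^2$.

Put $x_k=\log h_k$ and $I_n=[x_{n+d},x_{n-d}]$. Define a smooth curve of random variables by

$$\Gamma_n(x)=n^{1/2}e^x\{b^L(X_1,e^x)-Eb^L(X_1,e^x)\}.$$

**Lemma 2.5.** *The limits (1.1) hold, with $s_n+\tilde s_n\to0$, along any sequence of sample sizes for which there are $d\le n/2$ with $d/n^{9/10}\to\infty$ and*

(a) $|I_n|\to0$, $n^{1/10}\kappa_n\to\infty$, *and* $\mathcal D^2m_n(e^x)\sim\kappa_nv_n$ *uniformly on* $I_n$;

(b) $\int_{I_n}\|\Gamma_n'\|=o(\|\Gamma_n(x_n)\|+h_n^{1/2})$.

*For bounded $f$, condition (b) follows from $|I_n|\to0$.*

**Proof.** By Lemma 2.2 both $\tau_n$'s are $O(\theta_n)$, so $s_n+\tilde s_n\to0$. By Theorem 1.2(i), $\log H_n$ and $\log H_n^*$ lie in $I_n$ with probability tending to 1. By (a) and (2.6), $\mathcal D^2\mathrm{LS}_n=\kappa_nv(1+o_p(1))$ uniformly there. The mean value theorem and (2.3) give

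$$\log\frac{H_n}{h}=-\frac{\mathcal DZ(h)}{\kappa_nv}(1+o_p(1)),\qquad\log\frac{H_n}{H_n^*}=-\frac{2(W^L+S^L)(H_n^*)}{\kappa_nv}(1+o_p(1)).$$

Replacing $M_n$ by $M$ in $\mathcal DZ(h)$ costs $O_p(v\theta_n/n)=o_p(vh^{1/2})$. Lemma 2.4 then gives the limit for $\tilde R_n$.

For $R_n$, put $U(x)=ne^x(W^L+S^L)(e^x)$. By Lemma 2.2 and (b),

$$E\sup_{I_n}|U-U(x_n)|\le C|I_n|h^{1/2}+\int_{I_n}\|\Gamma_n'\|=o(\tau_n(L,1)).$$

So Lemma 2.4 applies again. If $f$ is bounded, then $\|\Gamma_n'\|\le Ch^{1/2}$ on $I_n$, which proves the last assertion. □

To count the sample sizes for which (a) or (b) fails, we use local polynomial approximation, as in the quantitative Sard theorem of Yomdin (1983).

**Lemma 2.6.** *Let $g$ be a smooth map from $[0,1]$ to a real Hilbert space, with $\|g\|,\|g^{(k)}\|\le C_0$, where $k\ge2$. For $0<\eta<1/2$,*

$$\int_0^1\frac{\|g'\|}{\|g\|+\eta}\le C(k,C_0)\,\eta^{-1/k}\log(1/\eta).$$

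**Proof.** Cut $[0,1]$ into $\lceil\eta^{-1/k}\rceil$ equal pieces. On each piece the Taylor polynomial $P$ of degree $k-1$ satisfies $\|g-P\|\le C\eta$ and $\int\|g'-P'\|\le C\eta$. So the piece contributes at most $C+C\int\|P'\|/(\|P\|+\eta)$.

In a suitable orthonormal basis $P$ has at most $k$ nonzero coordinates $P_i$. The last integrand is at most $\sum_i|P_i'|/(|P_i|+\eta)$. Each $|P_i|$ is bounded and has at most $2k$ intervals of monotonicity, and each such interval contributes $O(\log(1/\eta))$. □

**Proof of Theorem 1.2(ii).** Let $N$ be a large power of 2, let $N<n\le2N$, and take $d=\lceil N^{9/10}\log N\rceil$. For small $u$ put $\Lambda=-\mathcal DB/\mathcal DV$. Then

$$\mathcal Dm_n=-(\Lambda-n^{-1})\mathcal DV,\qquad\Lambda(h_k)=1/k.\tag{2.8}$$

Let $\Omega$ be the union of the intervals $[l,l+1]$, with $l$ an integer, that contain some $x_k$ with $N/2\le k\le3N$. These $x_k$ lie in $[-\log3N,0]$, so there are $O(\log N)$ such intervals.

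On $\Omega$ we have $A(e^x)\le Ce^{-x}/N$. Also $-u\mathcal DV(u)=\alpha_0+O(u)$ has bounded $\mathcal D$-derivatives. Hence every derivative of $g(x)=N(\mathcal D\Lambda)(e^x)$, including that of order zero, is bounded on $\Omega$ uniformly in $N$. By Lemma 2.2 the same is true of $\Gamma_N$.

Let $\mu_N$ be the measure with density

$$1_{[-\log3N,\,0]}+1_\Omega\Big\{\frac{|g'|}{|g|+N^{-1}}+\frac{\|\Gamma_N'\|}{\|\Gamma_N\|+N^{-1}}\Big\}.$$

Lemma 2.6, with $k$ arbitrarily large, shows that its total mass is $N^{o(1)}$. Place $n$ in $\mathcal E$ if $\mu_N(I_n)>1/\log N$. Since $x_k$ is monotone, almost every point lies in at most $2d$ of the intervals $I_n$. Therefore

$$\#(\mathcal E\cap(N,2N])\le2d\,\mu_N(\mathbb R)\log N=N^{9/10+o(1)}.$$

Summing over powers of 2 gives the stated bound on $\mathcal E$.

Now let $n\notin\mathcal E$. Then $|I_n|\to0$ and $I_n\subset\Omega$. The logarithms of $|g|+N^{-1}$ and $\|\Gamma_N\|+N^{-1}$ vary by $o(1)$ on $I_n$, so

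$$\int_{I_n}|g'|=o(|g(x_n)|+N^{-1}),\qquad\int_{I_n}\|\Gamma_N'\|=o(\|\Gamma_N(x_n)\|+N^{-1}).$$

The second relation implies (b). By (2.8),

$$\int_{I_n}g=\frac N{n-d}-\frac N{n+d}\asymp\frac dN .$$

Thus $\sup_{I_n}g\ge cd/N$, and the first relation gives $g\sim g(x_n)$ uniformly on $I_n$. On this interval $|\Lambda-n^{-1}|\le C|I_n|g(x_n)/N$. Differentiating (2.8), we find $\mathcal D^2m_n\sim\alpha_0g(x_n)/(Nh_n)$ uniformly there. Hence

$$\kappa_n|I_n|\asymp d/N,\tag{2.9}$$

and (a) holds. Lemma 2.5 completes the proof. □

The barrier $n^{-1/4}$ comes from the following lemma.

**Lemma 2.7.** *If $f$ has bounded variation, then $h_n\ge cn^{-1/2}$. If $f$ is piecewise monotone, then $\tau_n(L,1)\ge cn^{-1/4}$.*

**Proof.** Rescale by putting $p(x)=n^{1/2}hf(hx)$ and $b=L*p$. Note that $L=J'$, where $J(x)=xK(x)$. Lemma 2.1 says that

$$\int w|\hat p|^2\le C.\tag{2.10}$$

By (2.2), $\int\hat L(1-\hat K)|\hat p|^2\ge c$. For a large fixed $T$, (2.10) shows that $|t|>T$ contributes at most $c/2$. By the Cauchy–Schwarz inequality, the rest is at most $C_T\|b\|$. Therefore

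$$\|b\|\ge c.\tag{2.11}$$

If $f$ has bounded variation, then $\|b\|=\|J*dp\|\le Cn^{1/2}h$, which proves the first assertion.

Next, $nh^2\{Eb^L(X_1,h)\}^2\le Cnh^2A(h)\le Ch$. It follows that

$$\tau_n^2(L,1)\ge c\Big(h+n^{-1/2}\int b^2p\Big).$$

If the second assertion fails, then $n^{1/2}h\to0$ and $\int b^2p\to0$ along a subsequence. We show that this forces $\|b\|\to0$, contrary to (2.11).

Choose $\delta\to0$ so slowly that $\delta/(n^{1/2}h)\to\infty$ and $\delta^{-1}\int b^2p\to0$. Then

$$p=\min(p,\delta)+\sum_iq_i,$$

with one nonnegative unimodal function $q_i$ for each pole of $f$. Each $q_i$ is positive on an interval $S_i$, and the distances between these intervals tend to infinity. The total variation of $\min(p,\delta)$ is $O(\delta)$, so $\|L*\min(p,\delta)\|\to0$. Also $\int_{S_i}b^2\le\delta^{-1}\int b^2p\to0$. By symmetry, it remains to show that the integral of $(L*q_i)^2$ to the right of $S_i$ tends to 0.

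Translate so that the right endpoint of $S_i$ is 0. Let $\varphi$ be a smooth symmetric density supported by $[-1,1]$. By (2.10) and the Cauchy–Schwarz inequality, $(\varphi*p)''$ is uniformly bounded. Moreover $0\le\varphi*p\le\delta$ on $[1,2]$. Hence

$$\int_x^{x+1}p\le C(1+x^2).\tag{2.12}$$

Along a further subsequence, $p$ and $q_i$ converge vaguely to the same measure $q$ on $(-\infty,0]$. This measure is unimodal about some $z\in[-\infty,0]$, with a possible atom at $z$. By (2.12), $b$ and $L*q_i$ converge locally uniformly to $L*q$. So $\int(L*q)^2dq=0$. We claim that $q=0$. This suffices, by dominated convergence, because (2.12) gives $|L*q_i(x)|\le C/(1+x)$ for $x>0$.

Suppose that $q\ne0$. Its support is an interval or a point, and $L*q$ vanishes on it. Translate again so that the support ends at 0. Let $(-r,r)$, with $r\le\infty$, be the set where $K>0$. Let $a$ be the mass of the atom, and let $(\alpha_s,\beta_s)$ be the nonempty level intervals of the density of $q$, so that $\alpha_s\le z\le\beta_s\le0$. Then

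$$L*q(x)=aL(x-z)+\int\{J(x-\alpha_s)+J(\beta_s-x)\}\,ds .$$

If $z>-r$, take $x=z$. All terms are nonnegative, so $a=0$, $\beta_s=z$ and $\alpha_s\le z-r$ for almost all $s$. In particular $z=0$. If $z\le-r$, take $x=0$. Only the terms $J(\beta_s)\le0$ remain, so $\beta_s\notin(-r,0)$ for almost all $s$.

In either case $q$ is a positive multiple $c_0$ of Lebesgue measure on $(-r,0]$. Then $L*q$ vanishes on that interval. But

$$(L*q)'(0)=c_0\int_0^rL'=-c_0K(0)\ne0,$$

a contradiction. □

All our examples have a common form. Let $f_0(x)=4\sin^2(x/4)/(\pi x^2)$, so that $\hat f_0(t)=(1-2|t|)_+$, and take

$$f(x)=f_0(x)\Big\{1+\sum_{k\ge1}c_k\cos kx\Big\}.\tag{2.13}$$

If the series converges uniformly and is bounded by 1 in absolute value, then $f$ is a bounded continuous density. The translates of $\hat f_0$ do not overlap. So $\nu$ puts mass $\frac12c_k^2\|f_0\|^2$ within distance $\frac12$ of $\{-k,k\}$, and

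$$f^\circ(y)=f_0^\circ(y)\Big\{1+\tfrac12\sum c_k^2\cos ky\Big\}.\tag{2.14}$$

We use the Rudin–Shapiro signs $\epsilon_k=\pm1$, which satisfy $|\sum_{k=1}^m\epsilon_ke^{ikx}|\le Cm^{1/2}$ for all $m$ and $x$ [Rudin (1959)].

**Proof of Theorem 1.3.** (i) We have $\kappa_n\le C$, both $\tau_n^2$'s are at least $ch_n$, and $m_n(h_n)\ge cv_n$. This gives the first assertion.

For arbitrary $n$, (2.6) gives $\sup_{[h/2,2h]}|\mathcal D^2\mathrm{LS}_n|=O_p(v)$. So $|\mathcal DZ(h)|\le|\tilde R_n|\,O_p(v)$ on the event $|\tilde R_n|\le1/2$. By Lemma 2.4, $|\mathcal DZ(h)|/(vh^{1/2})$ is bounded away from zero in probability. Since $nh\to\infty$, the second assertion follows.

(ii) Combine Lemma 2.7 with $\kappa_n\le C$.

(iv) Suppose that, for some $\alpha\in(0,4]$ and $\beta>0$,

$$\mathcal D^jB(u)\sim\alpha^j\beta u^\alpha\quad\text{as }u\to0,\qquad j=1,2.\tag{2.15}$$

Then (2.2) gives $h_n\sim cn^{-1/(1+\alpha)}$ and $\kappa_n\to(1+\alpha)\alpha_0$. Condition (a) of Lemma 2.5 holds for all $n$, with $d=\lceil n^{0.95}\rceil$. If $f$ is also bounded, no exceptional set is needed and

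$$s_n\asymp\tilde s_n\asymp h_n^{1/2}\asymp n^{-1/(2+2\alpha)}.$$

For $\alpha<4$, (2.15) holds whenever $\nu(|t|>T)\sim cT^{-\alpha}$. To see this, apply dominated convergence to

$$\mathcal D^jB(u)=\int_0^\infty(\mathcal D^j\psi)'(z)\,\nu(|t|>z/u)\,dz$$

and integrate by parts. This tail behavior is obtained from (2.13) with $c_k=\eta\epsilon_kk^{-(1+\alpha)/2}$ and $\eta$ small. Summation by parts shows that the series converges uniformly. As $\alpha$ ranges over $(0,4)$, the exponent ranges over $(1/10,1/2)$.

(iii) If $\int t^4d\nu<\infty$, then $f$ is bounded and (2.15) holds with $\alpha=4$, by dominated convergence. Otherwise $\theta_n=o(n^{-1/10})$. For $n\in(N,2N]\setminus\mathcal E$, (2.9) gives

$$s_n+\tilde s_n\le\frac{C\theta_n}{\kappa_n}\le\frac{CN}{d}\,N^{-1/16}\int_{I_n}e^{3x/16}dx .$$

The intervals $I_n$ overlap at most $2d$ times and lie to the left of $x_{N/2}$. So the sum over these $n$ is at most $CN\theta_{N/2}=o(N^{9/10})$. Markov's inequality finishes the proof. □

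In Remark 1.6 we have $|\hat f(t)|^2=(1+t^2)^{-a}$, so (2.15) holds with $\alpha=2a-1$. For $a<1$, Lemma 2.2 gives $\tau_n^2(L,1)\le C\{h+Q(h)\}\le Ch^a\le Cn^{-1/2}$. Lemma 2.7 gives the matching lower bound.

**Proof of Theorem 1.2(iii).** In (2.13) let $c_k=j!\,\omega_j^{-2}$ when $k=\omega_j=2^{2^j}$, $j\ge1$, and let $c_k=0$ otherwise. This density has the stated smoothness. For every $\eta>0$ we have $|\mathcal DB(u)|\le C_\eta u^{4-\eta}$ for $u\le1$, so (2.2) gives $h_n=n^{-1/5+o(1)}$.

Let $e_j$ be the mass of $\nu$ near $\pm\omega_j$. The lower frequencies contribute $O((j-1)!^2\omega_j^{-4})=o(e_j)$ to $B(z/\omega_j)$ and $\mathcal DB(z/\omega_j)$, and the higher ones also contribute $o(e_j)$. Thus, locally uniformly in $z$,

$$B(z/\omega_j)/e_j\to\psi(z),\qquad\mathcal DB(z/\omega_j)/e_j\to z\psi'(z).$$

Fix $z_0>0$ with $\psi(z_0)<1/4$. Choose $z_1$ so large that $\psi>3/4$ and $z^2|\psi'(z)|<z_0/4$ on $[z_1,2z_1]$.

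If $\omega_jh_k\in[z_1,2z_1]$, then (2.2) gives $\alpha_0\omega_j/(ke_j)\le z_0/4+o(1)$. Consequently $m_k(z_0/\omega_j)/e_j\le1/2+o(1)$, whereas $m_k(h_k)/e_j\ge3/4+o(1)$. This is impossible for large $j$. So the sequence $h_k$ skips the interval $[z_1/\omega_j,2z_1/\omega_j]$, and there are infinitely many $k$ with $h_k>2h_{k+1}$.

Take such a $k$, and let $k<n\le k+k^{9/10-\varepsilon}$. Put $h=h_n$ and $h'=h_k>2h$. Since $m_k(h')\le m_k(h)$,

$$m_n(h')-m_n(h)\le(k^{-1}-n^{-1})V(h)=o(vh^{1/2}).$$

Further, $Z(h')-Z(h)=W^G(h)+2S^G(h)$ with $G=\Phi_{h'/h}-\Phi$. These functions $G$ are uniformly bounded and uniformly Lipschitz, with $\int|G|\le C$ and $|G(0)|\ge K(0)/2$. Since $f$ is bounded and $f^\circ(0)>0$, Lemma 2.4 applies. Hence

$$\liminf P\{\mathrm{LS}_n(h')-\mathrm{LS}_n(h)<-vh^{1/2}\}>0 .$$

Suppose that $H_n/h\to1$ in probability along infinitely many of these $n$. The version of (2.6) for bounded densities would give

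$$\mathrm{LS}_n(H_n)-\mathrm{LS}_n(h)\ge Z(H_n)-Z(h)=o_p(vh^{1/2}).$$

This contradicts the minimality of $H_n$. So $\mathcal E'$ contains all but finitely many of these $n$. Since $\varepsilon$ is arbitrary, taking $N=2k$ proves the assertion. □

**Proof of Theorem 1.5(i).** Now $L(x)=\frac34(1-3x^2)$ on $(-1,1)$, and $L$ vanishes outside $[-1,1]$. So $M_n$ and $M$ are supported by $[-2,2]$. On $(0,\infty)$ they are Lipschitz, apart from an upward jump of size $3/2$ at 1. It follows that

$$\mathcal D\mathrm{LS}_n(u)=-\frac{\alpha_0}{nu}+\frac2{n(n-1)u}\sum_{i\ne j}M_n\Big(\frac{X_i-X_j}u\Big)$$

has only downward jumps. On $[h/2,2h]$, between jumps, its $\mathcal D$-derivative is at most

$$\zeta=Cv+\frac C{n^2h}\#\{i\ne j:|X_i-X_j|\le4h\}=O_p(1).$$

The left derivative of $\mathrm{LS}_n$ at $H_n$ is nonpositive. So, with $u=h(1+\rho_n)$, the event $|\tilde R_n|<\rho_n$ implies $\mathcal D\mathrm{LS}_n(u)\le C\zeta\rho_n$.

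Also $|\mathcal Dm_n(u)|\le C\rho_n$, because $\mathcal Dm_n(h)=0$, $f^\circ$ is bounded and $\int|(M_n)_u-(M_n)_h|\le C\rho_n$. Thus on that event $\mathcal DZ(u)\le C(1+\zeta)\rho_n$. But Lemma 2.4, whose proof does not use Condition K, shows that $\mathcal DZ(u)$ is asymptotically centered normal. Its standard deviation is at least $cn^{-1}h^{-1/2}\ge cn^{-9/10}$. This proves (i). □

**Proof of Theorem 1.5(ii).** We first check that Lemma 2.3 remains true for this kernel when $f$ is bounded. Besides Lemma 2.1 and the bound $|1-\psi(t)|\le Ct^{-2}$, its proof needs only (2.5) for $j=1$, and (2.7).

Let $G=L$ or $K*L$. Then $|\hat G(t)|\le C\min(t^2,|t|^{-1})$ and $|t\hat G'(t)|\le C\min(t^2,1)$. Hence

$$Eb^G(X_1,u)^2\le C\min\{A(u),u^{-2}\}\le Cu^{-1/2}A(u)^{9/8},$$

where the last step uses (2.4). This gives (2.5). The bounds

$$\|G_{he^s}-G_h\|^2\le C|s|/h,\qquad|\hat G(e^st)-\hat G(t)|^2\le C|s|^{1/2}w(t)$$

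give (2.7).

We construct the series in (2.13) in stages. Suppose that finitely many terms have been chosen, and let $B^0$ be the corresponding bias function. Its spectral measure has compact support. So $\mathcal DB^0(u)\sim4\beta u^4$ for some $\beta>0$, $\mathcal DB^0$ is increasing on some interval $(0,u_0]$, and $B^0$ is bounded away from zero on $[u_0,\infty)$.

Let $\omega$ be a large integer, exceeding all frequencies used so far, and put $\ell=\pi/\omega$. For the moment, asymptotics refer to $\ell\to0$ with the earlier stages fixed. Let $b\to\infty$ so slowly that $b\le\log(1/\ell)$ and $b^4\le\inf_{k\ge1/\ell}a_k$. Put

$$\delta=b\,\ell^{9/2},\qquad T=\lceil b^{-2}\ell^{-9/2}\rceil,\qquad\rho=b^3\ell^{9/2}.$$

Add to the series the block

$$\delta^{1/2}\sum_{0<m<T,\ m\text{ odd}}\epsilon_{(m+1)/2}\,(1-m/T)^{1/2}\cos(m\omega x).$$

By summation by parts its supremum norm is $O((\delta T)^{1/2})=o(1)$. Let $B^1$ be its contribution to $B$, so that $0\le B^1\le C\delta T=o(1)$.

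Let $F(y)=\frac12\sum_{|m|<T}(1-|m|/T)e^{i\pi my}$ be the Fejér kernel of period 2. From (2.14) and the identity $\mathcal DB(u)=2\int M_uf^\circ$, we obtain

$$\mathcal DB^1(z\ell)=\frac\delta{2z}\int M(y/z)f_0^\circ(\ell y)\{F(y)-F(y-1)\}\,dy .$$

The kernel $F$ is nonnegative and has mass 1 per period. All but $O(1/(Tr))$ of this mass lies within distance $r$ of the even integers. Hence $|\mathcal DB^1(z\ell)|\le C\delta\max(1,1/z)$ for all $z>0$. Moreover $T\rho\to\infty$. So, as $z\to1\pm$ with $|z-1|\ge\rho$,

$$\mathcal DB^1(z\ell)/\delta\to\lambda_\pm=\tfrac12f_0^\circ(0)\{M(0)-2M(1\mp)\}.$$

Here $\lambda_+-\lambda_-=\frac32f_0^\circ(0)>0$. Put $\lambda=(\lambda_++\lambda_-)/2$, and let $n$ be the integer nearest to

$$\frac{\alpha_0}{\ell\,\{\mathcal DB^0(\ell)+\delta\lambda\}}.$$

Then $n\asymp\ell^{-5}$ and, uniformly in $z$,

$$\mathcal Dm_n(z\ell)=\frac{\alpha_0}{n\ell}\Big(1-\frac1z\Big)+\{\mathcal DB^0(z\ell)-\mathcal DB^0(\ell)\}+\{\mathcal DB^1(z\ell)-\delta\lambda\}+o(\delta).$$

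For $z\ell\le u_0$ the first two terms have the sign of $z-1$. For $z$ near 1 with $|z-1|\ge\rho$, the third has that sign too, and its size is at least $c\delta$. For $z$ away from 1, the first term dominates the last two, because $\delta=o(\ell^4)$. Therefore

$$\operatorname{sign}(z-1)\,\mathcal Dm_n(z\ell)\ge c\delta\max(1,1/z)\qquad\text{for }|z-1|\ge\rho,\ z\ell\le u_0,$$

with $c$ independent of the stage. Integrate from $z=1\pm\rho$, and use $m_n\ge B^0$ on $[u_0,\infty)$ together with $m_n(\ell)\to0$. This gives

$$m_n(u)-\min m_n\ge c\delta\,|1-\ell/u|\qquad\text{whenever }|u/\ell-1|\ge2\rho.\tag{2.16}$$

At stage $j$ choose $\ell$ so small that (2.16) holds, the block has supremum norm at most $2^{-j}$, $n$ exceeds the earlier sample sizes, and

$$\rho\le\min(a_nn^{-9/10},\,1/(4j)),\qquad n^{-1/10}/(n\ell)\le\delta/j .$$

A later block changes $m_n$, uniformly in $u$, by at most a constant times the mass that it adds to $\nu$. These masses can be made as small as we please, and the right-hand side of (2.16) is at least $c\delta\rho$. We can therefore arrange that the final density satisfies (2.16) at every stage, with $c$ halved.

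For this density and these sample sizes, (2.16) gives $|h_n/\ell-1|<2\rho$. If $|u/\ell-1|\ge2\rho$, then $|1-h_n/u|\le2|1-\ell/u|$. Lemma 2.3, with $k=n$, now shows that on the event $\xi\le1/2$, for all such $u$,

$$\mathrm{LS}_n(u)-\mathrm{LS}_n(h_n)\ge(c\delta-2\xi v)\,|1-\ell/u| .$$

Since $\|\xi\|v/\delta\le C/j$, the right-hand side is positive with probability tending to 1. The same holds for $\mathrm{ISE}_n$. So, with probability tending to 1, all three bandwidths lie between $\ell(1-2\rho)$ and $\ell(1+2\rho)$. This proves (ii). □
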